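# Sparse Embeddings for $k$-Means Clustering: The Optimal Trade-off Between Sparsity and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding with $s$ non-zeros per feature can be applied to a data matrix $X$ in time $O(s\cdot nnz(X))$. We determine how many dimensions it needs to preserve the $k$-means cost of every partition within $1\pm\epsilon$. Liu, Shen and Tsang [1] claim that random hashing ($s=1$) needs only $O(k/\epsilon^2)$ dimensions. This claim is false: random hashing needs $\Omega(k^2/\epsilon^2)$, even with $1/(2\epsilon)$ independent repetitions. We show that hashing does much better once a few features are given coordinates of their own. In time $O(s\cdot nnz(X))+\mathrm{poly}(k/\epsilon)$, our algorithm reaches dimension
$$\tilde O\Big(\frac{k}{\epsilon^2s^2}+\frac k\epsilon+\frac1{\epsilon^2}\Big),$$
and $O(k/\epsilon^2)$ when $s=1$. For $k\ge\mathrm{poly}(1/\epsilon)$ and $s\le 1/(12\epsilon)$, we prove a matching lower bound, up to logarithms, for all sparse sign matrices, including those chosen with full knowledge of $X$. For such $k$ we also prove that every method, linear or not, that embeds each point in time proportional to its number of non-zeros needs $\Omega(k/\epsilon^2)$ dimensions.

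## 1 Introduction

High-dimensional data are commonly mapped to fewer dimensions before $k$-means is run. The map should preserve the cost of every clustering, have few output dimensions, and be quick to apply. For sparse data such as text, the last two goals compete: the maps with the fewest dimensions turn each non-zero of the input into many non-zeros of the output.

The known maps either select features (FS) or extract new ones (FE). [2] obtain a $(2+\epsilon)$-approximation from a random projection (RP) to $O(k/\epsilon^2)$ dimensions. [3] improve the factor to $1+\epsilon$. They obtain the same factor from $\lceil k/\epsilon\rceil$ singular vectors, from $O(k/\epsilon^2)$ selected features, and from hashing into $O(k^2/\epsilon^2)$ buckets. [4] show that $O(\log(k/\epsilon)/\epsilon^2)$ dimensions suffice for dense projections; see also [5]. The sparse Johnson–Lindenstrauss transform of [6] also reaches logarithmic dimension, but it uses more than $1/\epsilon$ non-zeros per feature. [7] show that such a factor is needed to preserve pairwise distances in low dimension.

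What can be done with fewer than $1/\epsilon$ non-zeros? [1] state that plain hashing, also called CountSketch, succeeds with $O(k/\epsilon^2)$ buckets. Their Theorem 2(i) would make CountSketch a subspace embedding of linear dimension, which [7] rule out. Proposition 1 below shows that their main theorem fails too.

This paper answers the question for embeddings that may look at the data. Table 1 summarizes the results. Up to logarithms, the optimal dimension of a sparse sign embedding falls quadratically in $s$, from $k/\epsilon^2$ at $s=1$ to $k/\epsilon$ at $s=\epsilon^{-1/2}$. It then stays at $k/\epsilon$, the dimension given by the singular value decomposition (SVD), until $s$ is of order $1/\epsilon$.

**Table 1:** Dimension reduction for $k$-means with accuracy $1+\epsilon$. SE stands for sparse embedding. Our running times omit an additive $\mathrm{poly}(k/\epsilon)$, and our lower bounds assume $k\ge\epsilon^{-14}$.

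| Method | Description | Dimensions | Time |
|---|---|---|---|
| [3] | SVD-FE | $\lceil k/\epsilon\rceil$ | $O(nd\min\{n,d\})$ |
| [3] | FS | $O(k/\epsilon^2)$ | polynomial |
| [4] | RP-FE | $O(\log(k/\epsilon)/\epsilon^2)$ | $O(nnz(X)\log(k/\epsilon)/\epsilon^2)$ |
| [6] | SE-FE | $O(\log n/\epsilon^2)$ | $O(nnz(X)\log n/\epsilon)$ |
| [3] | SE-FE | $O(k^2/\epsilon^2)$ | $O(nnz(X))$ |
| [1] | SE-FE | $O(k/\epsilon^2)$, incorrect | $O(nnz(X))$ |
| Theorem 1 | SE-FE | $O(k/\epsilon^2)$ | $O(nnz(X))$ |
| Theorem 1 | SE-FE | $\tilde O(\frac{k}{\epsilon^2s^2}+\frac k\epsilon+\frac1{\epsilon^2})$ | $O(s\cdot nnz(X))$ |
| Theorem 2 | any sign matrix | $\Omega(\frac{k}{\epsilon^2s^2}+\frac k\epsilon)$ | $s\le\frac1{12\epsilon}$ per non-zero |
| Theorem 3 | any method | $\Omega(k/\epsilon^2)$ | $O(nnz(x))$ for each row $x$ |

For $s=1$, a comparable upper bound with real weights can be assembled from hashing and the feature selection of [3]. The main new results are the bound below $k/\epsilon^2$ and the two lower bounds.

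Several ideas are borrowed. Reserving buckets for important items is familiar from learned sketches [8, 9], and leverage scores guide sparsity in [10]. We rank features by the ridge leverage scores of [11]. The split into centroids and residuals comes from [3], and [12] analyze sparse embeddings by chaining.

Section 2 states the algorithm and the theorems. Section 3 proves the upper bound, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Sparse Embedding with Reserved Coordinates

### 2.1 $\epsilon$-Approximation Embedded Matrices

The rows of $X\in\mathbb R^{n\times d}$ are the data points, and $nnz(X)$ counts its non-zeros. We assume $k\ge2$ and $0<\epsilon<1/2$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $a\lesssim b$ for $a=O(b)$ with an absolute constant, and $\tilde O$ hides powers of $L=\log(k/\epsilon)$.

For a partition $\mathcal C$ of $[n]$, let $P_{ii'}=1/|C|$ if $i$ and $i'$ lie in the same part $C$, and $P_{ii'}=0$ otherwise. Then $P$ is an orthogonal projection, and the $k$-means cost is $\mathrm{cost}(X,\mathcal C)=\|(I-P)X\|_F^2$.

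**Definition 1** ([1, 3]). *$\hat X\in\mathbb R^{n\times\tilde d}$ is an $\epsilon$-approximation embedded matrix for $X$, or an $\epsilon$-sketch for short, if there is $\tau\ge0$ such that every partition $\mathcal C$ into at most $k$ parts satisfies*
$$(1-\epsilon)\,\mathrm{cost}(X,\mathcal C)\le \mathrm{cost}(\hat X,\mathcal C)+\tau\le(1+\epsilon)\,\mathrm{cost}(X,\mathcal C).$$

A $\gamma$-approximate clustering of $\hat X$ is then a $\gamma\frac{1+\epsilon}{1-\epsilon}$-approximate clustering of $X$ [1, Lemma 1].

**Definition 2.** *An $s$-sign matrix has exactly $s$ non-zeros in each row, each equal to $\pm1/\sqrt s$. An $(m,s)$-stack is a random $s$-sign matrix whose $m$ columns form $s$ equal groups. Independently for each row and group, one uniformly chosen column receives a random sign.*

CountSketch, the matrix used in [1], is the $(m,1)$-stack. We also call its columns buckets.

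**Proposition 1.** *Let $s\le1/(2\epsilon)$ and $m\le k^2/(128\epsilon^2)$. There is a matrix $X$ such that, for an $(m,s)$-stack $S$, the product $XS$ fails to be an $\epsilon$-sketch with probability at least $1/5$.*

*Proof.* Let $T=\lfloor1/(2\epsilon s)\rfloor$. The rows of $X$ are the indicator vectors of $k$ disjoint sets of size $T$, together with a second copy of the first row. A partition into exactly $k$ parts merges one pair of rows. Merging the two copies forces $\tau=0$.

Merging two different vectors with difference $x$ costs $T$ in $X$, and $T+\frac12x^\top(SS^\top-I)x$ in $XS$. The error is a multiple of $1/s$ and $\epsilon T<1/s$, so the error must vanish.

The probability that no two of the $kT$ features share a bucket is at most $\exp(-\binom{kT}2s^2/m)\le e^{-2}$. If two do, choose $x$ with both in its support. The error is then a non-zero multilinear quadratic polynomial in the signs, so it is non-zero with probability at least $1/4$. Finally, $(1-e^{-2})/4>1/5$. $\square$

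**Remark.** For a small fixed failure probability and large $k$, this contradicts Theorem 1 of [1]. Zero columns can be appended to make $d>m$.

### 2.2 Sparse Embedding

For a matrix $Y$ with columns $Y_j$, let $k\lambda$ be the squared Frobenius error of its best rank-$k$ approximation. Its *ridge leverage scores* are
$$\ell_j=Y_j^\top(YY^\top+\lambda I)^+Y_j .$$
In terms of the non-zero singular values, their sum is $\sum_i\sigma_i^2/(\sigma_i^2+\lambda)\le2k$.

---
**Algorithm 1** Sparse embedding with reserved coordinates

**Input:** $X$, $k$, $\epsilon$, a power of two $s$, and a multiple $m$ of $s$.
**Output:** $\hat X\in\mathbb R^{n\times2m}$.

1. Compute $Y=XS_0$, where $S_0$ is a CountSketch with $D=\Theta(k^2/\epsilon^2)$ buckets.
2. Hash the rows of $Y$ by a CountSketch with $\Theta(D^2)$ buckets. Compute the ridge leverage scores $\tilde\ell_1,\dots,\tilde\ell_D$ of the result.
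3. Call the $\min\{m,D\}$ features with the largest $\tilde\ell_j$ *heavy*, and the others *light*.
4. Build $S\in\mathbb R^{D\times2m}$. On the first $m$ columns, give the heavy features distinct rows of a block-diagonal orthogonal matrix with normalized $s\times s$ Hadamard blocks. On the last $m$ columns, give the light features an $(m,s)$-stack.
5. Return $\hat X=YS$.
---

The product $S_0S$ is an $s$-sign matrix. Since $nnz(Y)\le nnz(X)$, the algorithm writes $\hat X$ in sparse form in time $O(s\cdot nnz(X)+n+d)+\mathrm{poly}(k/\epsilon)$. The term $n+d$ is absorbed if $X$ has no zero rows or columns.

**Theorem 1.** *Let $s\le1/\epsilon$ be a power of two. For a suitable*
$$m=O\Big(L^8\Big(\frac k{\epsilon^2s^2}+\frac k\epsilon+\frac1{\epsilon^2}\Big)\Big)$$
*and any $X$, Algorithm 1 returns an $\epsilon$-sketch with $\tau=0$ with probability at least $9/10$. If $s=1$, then $m=O(k/\epsilon^2)$ suffices.*

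In the next two theorems, $c_0>0$ is a small absolute constant, $\epsilon\le c_0$, and $k\ge\epsilon^{-14}$.

**Theorem 2.** *Let $s\le1/(12\epsilon)$. There is a matrix $X$ such that every $s$-sign matrix $S$ for which $XS$ is an $\epsilon$-sketch has $\Omega\big(\frac k{\epsilon^2s^2}+\frac k\epsilon\big)$ columns.*

**Theorem 3.** *Let $s\le c_0\epsilon^{-1/11}$. There is a matrix $X$ with the following property. If $\hat X$ is any $\epsilon$-sketch in which each row of $X$ with one non-zero is represented by a row with at most $s$ non-zeros, then $\hat X$ has $\Omega\big(\frac k{\epsilon^2s^{12}}\big)$ columns.*

Theorem 3 assumes nothing about how $\hat X$ is produced. It covers any method that, after unlimited preprocessing, writes the image of each row $x$ in time $O(nnz(x))$. Together with Theorem 1, it shows that the optimal dimension for such methods is $\Theta(k/\epsilon^2)$.

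## 3 Proof of the Upper Bound

Fix a data matrix $Y$ and an optimal partition of it, with cost $\mathrm{OPT}$ and projection $P^*$. This partition is used only in the analysis. Its parts have sizes $n_c$ and centroids $a_c$. Row $i$ lies in part $c(i)$ and equals $a_{c(i)}+r_i$. Put $\omega=\mathrm{OPT}/k$. For parts $c,c'$ and non-empty $C\subseteq[n]$, define
$$\gamma_{cc'}^2=\|a_c-a_{c'}\|^2+\frac\omega{n_c}+\frac\omega{n_{c'}},\qquad u_{cc'}=\frac{a_c-a_{c'}}{\gamma_{cc'}},$$
$$\rho_C^2=\omega+\sum_{i\in C}\|r_i\|^2,\qquad v_C=\frac{\sum_{i\in C}r_i}{\rho_C\sqrt{|C|}},$$
with $0/0=0$.

**Lemma 1.** *Let $E=SS^\top-I$. Then $YS$ is a $15\eta$-sketch of $Y$ with $\tau=0$ provided that:*

*(i) $|u_{cc'}^\top Eu_{cc'}|\le\eta$ for all $c,c'$;*

*(ii) $\sum_i\max_c(u_{c(i)c}^\top Er_i)^2\le\eta^2\,\mathrm{OPT}$;*

*(iii) $|\sum_ir_i^\top Er_i|\le\eta\,\mathrm{OPT}$;*

*(iv) $\sum_{C\in\mathcal C}\rho_C^2|v_C^\top Ev_C|\le2\eta\,\mathrm{OPT}$ for every partition $\mathcal C$ into at most $k$ parts.*

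*Proof.* Let $F=\mathrm{cost}(Y,\mathcal C)\ge\mathrm{OPT}$. The triangle inequality gives $\|(I-P)P^*Y\|_F^2\le4F$. Abbreviate $\gamma=\gamma_{c(i)c(i')}$ and $u=u_{c(i)c(i')}$. Then
$$\sum_{i,i'}P_{ii'}\gamma^2=2\|(I-P)P^*Y\|_F^2+2\omega\sum_i\frac1{n_{c(i)}}\le10F.$$
The change in cost is $\mathrm{tr}((I-P)YEY^\top)$, which equals
$$\frac12\sum_{i,i'}P_{ii'}\gamma^2\,u^\top Eu+2\sum_{i,i'}P_{ii'}\gamma\,u^\top Er_i+\sum_ir_i^\top Er_i-\sum_{C\in\mathcal C}\rho_C^2\,v_C^\top Ev_C.$$
In absolute value these four terms are at most $5\eta F$, $2\sqrt{10}\,\eta F$ (by Cauchy–Schwarz), $\eta F$ and $2\eta F$. $\square$

We take $\eta=\epsilon/45$, so that two successive $15\eta$-sketches give an $\epsilon$-sketch.

**Second moments.** For a stack, $E$ has zero diagonal, and its entries above the diagonal are uncorrelated with mean zero and variance $1/m$. Hence, for every fixed matrix $M$,
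$$\mathbb E\,\mathrm{tr}(ME)^2\le2\|M\|_F^2/m.\tag{1}$$
This also holds for the matrix of Step 4, where $E$ vanishes on the heavy rows and columns.

Let $R$ have rows $r_i$. By Eq. (1), the left side of (ii) has mean at most $2k\,\mathrm{OPT}/m$, and the left side of (iii) has second moment at most $2\,\mathrm{OPT}^2/m$. The left side of (iv) is at most $\sqrt k\|RER^\top\|_F$, whose second moment is at most $2k\,\mathrm{OPT}^2/m$.

So (ii)–(iv) hold with probability $0.99$ once $m$ is a large multiple of $k/\eta^2$. If $m$ is a large multiple of $k^2/\eta^2$, Chebyshev's inequality gives (i) as well. Applied to $X$, this justifies Step 1 and recovers the bound of [3]. From now on, $Y$ is the output of Step 1. We assume $m<D$, since otherwise $E=0$.

**The scores.** A CountSketch with $\Theta(D^2)$ buckets preserves all squared norms in a fixed $D$-dimensional subspace within a factor of $2$, with probability $0.99$ [13]. So the Gram matrix $\tilde G$ in Step 2 satisfies $G/2\preceq\tilde G\preceq2G$, where $G=Y^\top Y$.

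If $\lambda>0$, it follows that $\tilde G/\tilde\lambda\succeq G/(4\lambda)$. We have $\ell_j=f(G/\lambda)_{jj}$ for the operator monotone function $f(x)=x/(1+x)$, and $f(x/4)\ge f(x)/4$. Thus $\ell_j\le4\tilde\ell_j$. If $\lambda=0$, the two sets of scores coincide. In both cases,
$$\sum_j\ell_j\le2k,\qquad \ell_j\le8k/m\ \text{ for every light }j.\tag{2}$$

Second moments give an error of $\sqrt{k/m}$ whatever $s$ is. To do better, we use the fact that the relevant vectors lie both in an ellipsoid and in a polytope with few vertices.

**Lemma 2.** *There are a set $\mathcal V\subset\mathbb R^D$ of $e^{O(L)}$ vectors of norm at most $1$, and a matrix $Z$ with squared column norms $\ell_j$, such that all $u_{cc'}$ and all $v_C$ belong to*
$$K=\mathrm{conv}(\pm\mathcal V)\cap\{Z^\top z:\|z\|\le1\}.$$

*Proof.* Let $B=(YY^\top+\lambda I)^{1/2}$ and $Z=B^+Y$. Since $P^*Y$ has rank at most $k$, we have $\lambda\le\omega$. So any vector $Y^\top w$ equals $Z^\top(Bw)$, with $\|Bw\|^2\le\|Y^\top w\|^2+\omega\|w\|^2$. The right side is at most $1$ for
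$$w=\frac{\mathbf 1_c/n_c-\mathbf 1_{c'}/n_{c'}}{\gamma_{cc'}}\qquad\text{and}\qquad w=\frac{(I-P^*)\mathbf 1_C}{\rho_C\sqrt{|C|}}.$$
These choices give $u_{cc'}$ and $v_C$, so both lie in the ellipsoid.

Put all $u_{cc'}$ and all standard basis vectors into $\mathcal V$. If $\mathrm{OPT}=0$, we are done. Otherwise, for each $r_i\ne0$, give both points $\pm r_i/\|r_i\|$ probability $\|r_i\|^2/(2\,\mathrm{OPT})$. By the $\varepsilon$-net theorem [14], some $O(kD^2\log(kD))$ of these points meet every open half-space of probability more than $1/(2kD)$. Add them to $\mathcal V$.

For a unit vector $z$, let $\theta=\max_{v\in\mathcal V}|\langle z,v\rangle|\ge D^{-1/2}$. The residuals with $|\langle z,r_i\rangle|>\theta\|r_i\|$ have total squared norm at most $\omega/D\le\theta^2\omega$. Therefore
$$\rho_C^2\langle z,v_C\rangle^2\le\sum_{i\in C}\langle z,r_i\rangle^2\le\theta^2\rho_C^2.$$
As $z$ is arbitrary, $v_C\in\mathrm{conv}(\pm\mathcal V)$. $\square$

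The next lemma is the main estimate. "With high probability" means with failure probability at most $D^{-10}$.

**Lemma 3.** *Let $\xi=\frac1s\sqrt{\frac km}+\frac km+\frac1{\sqrt m}$. With high probability,*
$$\sup_{v\in K}|v^\top Ev|\lesssim L^4\xi.$$
*Moreover, for each fixed $u\in K$ and unit vector $y$, with high probability $|u^\top Ey|\lesssim L^2\xi$.*

*Proof.* Discard the heavy coordinates, so that $S$ is an $(m,s)$-stack and Eq. (2) holds for all $j$.

For fixed $x$ and $w$, the quantity $\langle S^\top x,w\rangle$ is a sum of independent symmetric terms. Each is at most $\|x\|_\infty\|w\|_\infty/\sqrt s$, and the total variance is $\|x\|^2\|w\|^2/m$. By Bernstein's inequality, with probability at least $1-2e^{-p}$,
$$|\langle S^\top x,w\rangle|\lesssim\sqrt{\frac pm}\,\|x\|\|w\|+\frac p{\sqrt s}\|x\|_\infty\|w\|_\infty.\tag{3}$$

**Building the nets.** For a power of two $q$, give each $v=Z^\top z\in K$ three labels.

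- The first is an average $\bar v$ of $q$ elements of $\pm\mathcal V$ with $\|v-\bar v\|\le q^{-1/2}$. It exists by Maurey's argument [15]: sample independently from the convex combination that represents $v$.
- The second is $q(v-\bar v)$ with its entries rounded toward zero. This integer vector has squared norm at most $q$, and hence $\ell_1$ norm at most $q$.
- For the third, start from $\bar z=0$. While some non-zero column satisfies $|\langle z-\bar z,Z_j\rangle|>\|Z_j\|/\sqrt q$, add $\pm Z_j/(\|Z_j\|\sqrt q)$ to $\bar z$, with the sign of that inner product. Each step lowers $\|z-\bar z\|^2$ by more than $1/q$, so there are at most $q$ steps. The label is the final $\bar z$.

There are $e^{O(qL)}$ triples of labels. Choose a representative in $K$ for each triple that occurs, and let $\pi_qv$ be the representative of $v$. Define $x_1=\pi_1v$ and $x_q=\pi_qv-\pi_{q/2}v$. Comparing labels gives
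$$\|x_q\|\lesssim\frac1{\sqrt q},\qquad|x_q(j)|\lesssim\min\Big\{\frac1q,\sqrt{\frac{\ell_j}q}\Big\}.\tag{4}$$

Stop at the first $q\ge D^3$. Since $\|E\|\le D$, replacing $v$ by $\pi_qv$ changes $v^\top Ev$ by at most $4/\sqrt D\le4\xi$. There are $O(L)$ levels, so it remains to prove $|x_q^\top Ex_{q'}|\lesssim L^2\xi$ for all $q\le q'$.

**Decoupling.** Identify the coordinates with distinct binary strings of length $\lceil\log_2D\rceil$. Let $\mathcal I$ be the family of zero sets of affine functions over $\mathbb F_2$. It has at most $4D$ members and is closed under complements. For $j\ne j'$, exactly a quarter of its members contain $j$ but not $j'$. Since $E$ has zero diagonal,
$$x^\top Ey=\frac4{|\mathcal I|}\sum_{I\in\mathcal I}\langle S^\top x_I,S^\top y_{I^c}\rangle,\tag{5}$$
where $x_I$ is the restriction of $x$ to $I$.

Let $\mathcal F_q$ consist of all such restrictions of all possible $x_q$. It has $e^{O(qL)}$ elements, and they satisfy Eq. (4). For $x\in\mathcal F_q$, write $S^\top x=x^{\rm pk}+x^{\rm fl}$. The *peak* $x^{\rm pk}$ keeps the $\min\{q,m\}$ entries of largest magnitude, and the *flat part* $x^{\rm fl}$ keeps the rest. The next three bounds hold with high probability for all $q$ and all $x\in\mathcal F_q$.

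**Bounding the norm.** Condition on the bucket choices. By Hoeffding's inequality, $(S^\top v_I)_b^2\lesssim\frac Ls\sum_{j\in b}v_j^2$ for every bucket $b$, every $v\in\mathcal V$ and every $I\in\mathcal I$. Summing over buckets and using convexity gives
$$\|S^\top x\|\lesssim\sqrt L.\tag{6}$$

**Bounding the flat part.** If $q>m$, the flat part is zero. Otherwise apply Eq. (3), with $p=\Theta(qL)$, to all $w\in\{0,\pm1\}^m$ with $q$ non-zeros. By Eqs. (2) and (4),
$$\|x^{\rm fl}\|_\infty\le\frac{\|x^{\rm pk}\|_1}q\lesssim L\Big(\sqrt{\frac k{ms}}+\frac1{\sqrt m}\Big).\tag{7}$$

**Bounding the peak.** By Eq. (2) and the Chernoff bound, every bucket $b$ has $\sum_{j\in b}\ell_j\lesssim sLk/m$. Condition on such bucket choices. For a unit vector $w$, Eq. (4) shows that $\langle S^\top x,w\rangle$ is a Rademacher sum of variance $O(Lk/(mq))$. Apply Hoeffding's inequality over $\mathcal F_q$ and over $\frac12$-nets of the unit spheres on all supports of size $\min\{q,m\}$. There are $e^{O(qL)}$ cases, so
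$$\|x^{\rm pk}\|\lesssim L\sqrt{k/m}.\tag{8}$$

**Combining the bounds.** Let $x\in\mathcal F_q$ and $y\in\mathcal F_{q'}$ have disjoint supports, with $q\le q'$. By Eq. (8),
$$|\langle x^{\rm pk},S^\top y\rangle|\le\|x^{\rm pk}\|\|y^{\rm pk}\|\lesssim L^2k/m.$$
The vector $x^{\rm fl}$ is independent of the rows of $S$ in the support of $y$. Apply Eq. (3) to $y$ with $w=x^{\rm fl}$ and $p=\Theta(q'L)$, which allows a union bound over all pairs. Eqs. (4), (6) and (7) give
$$|\langle x^{\rm fl},S^\top y\rangle|\lesssim\sqrt{\frac Lm}\|x^{\rm fl}\|+\frac L{\sqrt s}\|x^{\rm fl}\|_\infty\lesssim L^2\xi.$$
With Eq. (5), this proves the first claim.

For the second claim, add the restrictions $u_I$ to $\mathcal F_1$. Eq. (6) bounds $\|S^\top u_I\|$, and the second inequality of Eq. (7) with $q=1$ bounds $\|S^\top u_I\|_\infty$. Now apply Eq. (3) to $y_{I^c}$ with $w=S^\top u_I$ and $p=\Theta(L)$, and use Eq. (5). $\square$

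*Proof of Theorem 1.* The stated $m$ makes $L^4\xi$ a small multiple of $\eta$. Lemmas 2 and 3 give (i). They also give (iv), because $\sum_{C\in\mathcal C}\rho_C^2\le2\,\mathrm{OPT}$. By the second claim of Lemma 3,
$$\mathbb E\max_c(u_{c(i)c}^\top Er_i)^2\lesssim(L^4\xi^2+kD^{-8})\|r_i\|^2\lesssim L^4\xi^2\|r_i\|^2,$$
so Markov's inequality gives (ii). Eq. (1) gives (iii). The total failure probability, including Steps 1 and 2, is below $1/10$.

Now let $s=1$ and let $m$ be a large multiple of $k/\eta^2$. Conditions (ii)–(iv) were shown by second moments. For (i) we use the following theorem of [16]. Let $p=\log(1/\delta)$ and let $m$ be at least a large multiple of $p/\eta^2$. Then CountSketch satisfies $|x^\top Ex|\le\eta/2$ with probability $1-\delta$ for every unit vector $x$ with
$$\|x\|_\infty\le c_1\sqrt\eta\,\min\Big\{\frac{\log(\eta m/p)}p,\sqrt{\frac{\log(\eta^2m/p)}p}\Big\},$$
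where $c_1>0$ is an absolute constant.

For $\delta=1/(300k^2)$, the right side is $\Omega(\sqrt\eta)$. Let $u$ be the light part of $u_{cc'}$. By Eq. (2) and Lemma 2, $\|u\|_\infty\le\sqrt{8k/m}$, which is below this threshold. Complete $u$ to a unit vector $u+z$, with $z$ spread evenly over many fictitious coordinates. Applying the theorem to $u+z$, $u-z$ and the normalization of $z$ gives $|u^\top Eu|\le\eta$ with probability $1-3\delta$. A union bound over $c,c'$ gives (i). $\square$

## 4 Lower Bounds

### 4.1 The Hard Data Sets

Fix positive integers $t$ and $\Delta$ with $t/\epsilon\le\Delta\le\epsilon^{-2}$, and set
$$d=\Delta\Big\lfloor\frac{k-1}{4t}\Big\rfloor,\qquad r=\frac{td}\Delta,\qquad\beta=\Delta^{-1/2}.$$
Then $k/8\le r\le(k-1)/4$ and $r\le\epsilon d$.

**Lemma 4.** *There are $t$ partitions of $[d]$ into blocks of size $\Delta$ such that every $J\subseteq[d]$ with $|J|\le\epsilon^{-4}$ meets at least $(t-2)|J|$ of the $r$ blocks.*

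*Proof.* Choose the partitions independently and uniformly. For $|J|=u$, reveal the $tu$ placements one at a time. Each lands in a block already met with probability at most $2u\Delta/d$. A violation requires $2u$ such repeats. So the probability of a violation at size $u$ is at most
$$\binom du\binom{tu}{2u}\Big(\frac{2u\Delta}d\Big)^{2u}\le\Big(\frac{(et\Delta\epsilon^{-4})^2}d\Big)^u\le3^{-u},$$
where we used $t\le1/\epsilon$ and $k\ge\epsilon^{-14}$. These probabilities sum to less than $1$. $\square$

For each block $c$, let $a_c=\beta\mathbf 1_c$, a unit vector. The matrix $X$ has the rows $\pm e_j$ for $j\in[d]$, and $N=\lceil d/\epsilon\rceil$ copies of each of $\pm a_c$. Pair each row $x$ with an opposite row $-x$.

Let $\hat X$ be any $\epsilon$-sketch, with $\tilde d$ columns, and let $f(x)$ be the row that represents $x$. Put $g(x)=(f(x)-f(-x))/2$ and $y_j=g(e_j)$. Let $b_c$ be the average of $g$ over the copies of $a_c$.

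**Lemma 5.** *The following hold.*

*(a) $\sum_j\|y_j\|^2\le(1+\epsilon)d$, and $\|b_c\|\le1+\epsilon$ for all $c$.*

*(b) The errors $\mathrm{err}_j=\max_c|\langle y_j,b_c\rangle-a_c(j)|$ satisfy $\sum_j\mathrm{err}_j\le4\epsilon d$.*

*(c) For every $\theta>0$ and every set $H$ of at most $r$ coordinates, at most $3\epsilon d/\theta^2$ indices $j$ have $\max_{h\in H}|y_j(h)|\ge\theta$.*

*(d) For every coordinate $h$, at most $t/\epsilon$ blocks have $|b_c(h)|\ge\sqrt{5\epsilon}$.*

*Proof.* We use two facts. First, merging disjoint parts $C$ and $-C$ raises the cost on $\hat X$ by
$$\frac2{|C|}\Big\|\sum_{x\in C}g(x)\Big\|^2,\tag{9}$$
and the same formula holds on $X$ with $g(x)=x$. Second, if two partitions cost $F_1$ and $F_2$ on $X$, the difference of their costs on $\hat X$ is within $\epsilon(F_1+F_2)$ of $F_1-F_2$.

The *base partition* has one part for each of the $2r$ groups of copies and one part for all the $\pm e_j$. It costs $2d$ on $X$. Every partition below has at most $4r+1\le k$ parts.

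(a) On $\hat X$ the base partition costs at least $2\sum_j\|y_j\|^2$. After the groups of $a_c$ and $-a_c$ are merged, it costs $2N+2d$ on $X$ and at least $2N\|b_c\|^2$ on $\hat X$. Both claims follow from $\tau\ge0$.

(b) Let $c(j)$ attain $\mathrm{err}_j$, and let $\sigma_j$ be the sign of that error. In one partition, attach $\sigma_je_j$ to the group of $a_{c(j)}$ and $-\sigma_je_j$ to the opposite group, for all $j$. In another, attach them the other way round. Both cost at most $8d$ on $X$, and they coincide once opposite parts are merged.

Let $n_c=|\{j:c(j)=c\}|\le N$. By Eq. (9), the difference between the two costs changes, in passing from $X$ to $\hat X$, by
$$8\sum_j\frac N{N+n_{c(j)}}\,\mathrm{err}_j\ge4\sum_j\mathrm{err}_j.$$
This is at most $16\epsilon d$.

(c) Suppose there are $u$ such indices. Assign each to one witnessing coordinate $h\in H$, and put the row $\mathrm{sign}(y_j(h))e_j$ into a set $C_h$. Split the sets $\pm C_h$ off the base partition, and compare with the partition in which each $C_h$ is merged with $-C_h$. Both cost at most $2d$ on $X$. The merges cost at least $2u\theta^2$ on $\hat X$ and at most $2r$ on $X$. Hence $u\theta^2\le r+2\epsilon d\le3\epsilon d$.

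(d) Suppose there are $u\ge1$ such blocks. Let $C$ contain all copies of the vectors $\mathrm{sign}(b_c(h))a_c$ for these blocks. Form the parts $C$ and $-C$ in the base partition, and compare with merging them. Both partitions cost at most $4Nu$ on $X$. The merge costs at least $10\epsilon Nu$ on $\hat X$. It costs at most $2Nt$ on $X$, by Cauchy–Schwarz, because each feature lies in $t$ blocks. Hence $10\epsilon Nu\le2Nt+8\epsilon Nu$. $\square$

### 4.2 Sign Matrices

*Proof of Theorem 2.* Here $y_j$ is row $j$ of $S$. Let $E=SS^\top-I$.

First take $t=1$ and $\Delta=\lceil1/\epsilon\rceil$. Let $H$ consist of $r$ independent uniform coordinates. It meets the support of each $y_j$ with probability at least $\frac12\min\{1,rs/\tilde d\}$. Lemma 5(c) with $\theta=1/\sqrt s$ gives $\min\{1,rs/\tilde d\}\le6\epsilon s\le\frac12$. So $\tilde d\ge r/(6\epsilon)=\Omega(k/\epsilon)$.

Next take $t=5$ and $\Delta=\lfloor(16\epsilon s)^{-2}\rfloor$. If $\Delta<5/\epsilon$, the first bound already proves the theorem, so assume otherwise. We have
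$$\langle y_j,b_c\rangle-a_c(j)=\beta\sum_{j'\in c}E_{jj'},$$
which is an integer multiple of $\beta/s\ge16\epsilon$. By Lemma 5(b), at least $3d/4$ indices have $\mathrm{err}_j=0$.

Fewer than $r$ columns of $S$ have more than $sd/r$ non-zeros. By Lemma 5(c), at most $3\epsilon sd\le d/4$ rows use such a column. So at least $d/2$ indices $j$ have both $\mathrm{err}_j=0$ and $|J_j|\le s^2d/r\le\epsilon^{-2}$, where $J_j=\{j':E_{jj'}\ne0\}$.

Suppose such a set $J_j$ is non-empty. It has $5|J_j|$ incidences with blocks, and by Lemma 4 it meets at least $3|J_j|$ blocks. Some block therefore contains exactly one of its elements, which contradicts $\mathrm{err}_j=0$. Thus these $d/2$ rows of $S$ are orthonormal, and $\tilde d\ge d/2=\Omega(k/(\epsilon s)^2)$. We use whichever of the two data sets gives the larger bound. $\square$

### 4.3 Arbitrary Embeddings

The idea is that the vectors $b_c$ have just enough total norm to realize their prescribed inner products with the sparse vectors $y_j$. If many of the $y_j$ were correlated, more norm would be needed.

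*Proof of Theorem 3.* Each $y_j$ has at most $2s$ non-zeros. Set
$$\kappa=1000s^2,\qquad t=12s\kappa,\qquad\Delta=\lfloor(40\kappa^2\epsilon)^{-2}\rfloor.$$
The assumption on $s$ gives $t/\epsilon\le\Delta$ and $\epsilon\le1/\kappa$. Also $\beta\ge40\kappa^2\epsilon$.

Let $H$ be the $\min\{r,\tilde d\}$ coordinates with the largest $\sum_jy_j(h)^2$. Call $j$ *good* if $\mathrm{err}_j\le4\kappa\epsilon$ and $|y_j(h)|\le\sqrt{3\kappa\epsilon}$ for all $h\in H$. By Lemma 5, at least $(1-2/\kappa)d$ indices are good. Each has $y_j\ne0$, because $\beta>4\kappa\epsilon$.

**Pairing.** Take a maximal family of disjoint pairs of good indices whose vectors have absolute cosine at least $1/(4s)$. Let $p$ be the number of pairs.

Fewer than $4s\tilde d$ good indices remain unpaired, by an argument from [7]. Otherwise $4s$ of their vectors have their largest entry in the same coordinate. Normalize these vectors and make that entry positive. Their sum has squared norm at least $(4s)^2/(2s)=8s$. So two of them have inner product at least $1/(4s)$, contradicting maximality.

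In each pair $\{j,j'\}$, ordered so that $\|y_j\|\le\|y_{j'}\|$, let $w_j=y_j-\mu y_{j'}$ be the component of $y_j$ orthogonal to $y_{j'}$. Then $|\mu|\le1$ and
$$\|y_j\|\ge\Big(1+\frac1{32s^2}\Big)\|w_j\|.\tag{10}$$
For all other good indices let $w_j=y_j$. Each $w_j$ has at most $4s$ non-zeros.

By Lemma 4, two features share at most four blocks. So all but at most four of the blocks $c\ni j$ satisfy
$$\langle w_j,b_c\rangle\ge\beta-8\kappa\epsilon.\tag{11}$$

**Bounding the use of a coordinate.** Say that a coordinate $h$ *serves* a good index $j$ if $|w_j(h)b_c(h)|>8\sqrt\kappa\,\epsilon$ for some block $c\ni j$. We claim that each $h$ serves at most $\epsilon^{-4}$ indices.

If $h\in H$, then $|w_j(h)|\le2\sqrt{3\kappa\epsilon}$, which forces $|b_c(h)|\ge\sqrt{5\epsilon}$. By Lemma 5(d), $h$ serves at most $\Delta t/\epsilon\le\epsilon^{-4}$ indices.

If $h\notin H$, then $\sum_jw_j(h)^2\le3\sum_jy_j(h)^2\le6d/r\le6\Delta$ by Lemma 5(a). Each served index has $|w_j(h)|\ge4\sqrt\kappa\,\epsilon$, since $|b_c(h)|\le2$. The claim follows in this case too.

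**Charging the entries of $b_c$.** By Lemma 4 and Hall's theorem, each coordinate $h$ can allot to every index it serves $t-2$ of that index's blocks, with no block allotted twice by $h$.

Let $T_j$ be the set of coordinates that serve $j$, so $|T_j|\le4s$. At least $t-4-8s\ge(1-1/\kappa)t$ blocks $c\ni j$ satisfy Eq. (11) and are allotted to $j$ by every $h\in T_j$. For each of them,
$$\|w_j\|\Big(\sum_{h\in T_j}b_c(h)^2\Big)^{1/2}\ge\beta-8\kappa\epsilon-32s\sqrt\kappa\,\epsilon\ge\Big(1-\frac1\kappa\Big)\beta.$$
In particular $w_j\ne0$. No entry $b_c(h)$ is used for two different indices $j$. Summing, and using $r=td\beta^2$, we get
$$\Big(1-\frac1\kappa\Big)^3t\beta^2\sum_{j\text{ good}}\frac1{\|w_j\|^2}\le\sum_c\|b_c\|^2\le(1+\epsilon)^2td\beta^2.$$

Eq. (10), Cauchy–Schwarz and Lemma 5(a) now give
$$\Big(1-\frac2\kappa\Big)d+\frac p{32s^2}\le\sum_{j\text{ good}}\frac{\|y_j\|}{\|w_j\|}\le\Big(\frac{1+\epsilon}{1-1/\kappa}\Big)^{3/2}d\le\Big(1+\frac4\kappa\Big)d.$$
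Hence $p\le d/5$, and at least $d/2$ good indices are unpaired. It follows that
$$\tilde d\ge\frac d{8s}=\frac{r\Delta}{8st}=\Omega\Big(\frac k{\epsilon^2s^{12}}\Big).\qquad\square$$

## 5 Conclusion

Random hashing needs $k^2/\epsilon^2$ dimensions for $k$-means, and adding up to $1/(2\epsilon)$ independent hash functions does not help. Reserving coordinates for the heavy features lowers the dimension to $O(k/\epsilon^2)$ with one non-zero per feature, and further non-zeros then give a quadratic saving. For $k\ge\epsilon^{-14}$ and powers of two $s\le1/(12\epsilon)$, the optimal dimension of an $s$-sign embedding is $k/(\epsilon s)^2+k/\epsilon$, up to powers of $\log(k/\epsilon)$. In the same range of $k$, the optimal dimension for any method with linear embedding time per point is $\Theta(k/\epsilon^2)$.

We have not optimized the logarithms or the exponent $14$. The exact dependence on $s$ for real-weighted and nonlinear embeddings remains open. So does the optimal dimension when only the total running time, and not the time per point, is bounded.

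## References

[1] W. Liu, X. Shen, I. W. Tsang. Sparse embedded $k$-means clustering. NIPS, 2017.

[2] C. Boutsidis, A. Zouzias, M. W. Mahoney, P. Drineas. Randomized dimensionality reduction for $k$-means clustering. IEEE Transactions on Information Theory, 2015.

[3] M. B. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. STOC, 2015.

[4] K. Makarychev, Y. Makarychev, I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for $k$-means and $k$-medians clustering. STOC, 2019.

[5] L. Becchetti, M. Bury, V. Cohen-Addad, F. Grandoni, C. Schwiegelshohn. Oblivious dimension reduction for $k$-means: beyond subspaces and the Johnson–Lindenstrauss lemma. STOC, 2019.

[6] D. M. Kane, J. Nelson. Sparser Johnson–Lindenstrauss transforms. Journal of the ACM, 2014.

[7] J. Nelson, H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. STOC, 2013.

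[8] C.-Y. Hsu, P. Indyk, D. Katabi, A. Vakilian. Learning-based frequency estimation algorithms. ICLR, 2019.

[9] S. Liu, T. Liu, A. Vakilian, Y. Wan, D. P. Woodruff. Learning the positions in CountSketch. arXiv:2007.09890.

[10] S. Chenakkod, M. Dereziński, X. Dong, M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. STOC, 2024.

[11] M. B. Cohen, C. Musco, C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. SODA, 2017.

[12] J. Bourgain, S. Dirksen, J. Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. Geometric and Functional Analysis, 2015.

[13] J. Nelson, H. L. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. FOCS, 2013.

[14] D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. Discrete & Computational Geometry, 1987.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–1981.

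[16] C. B. Freksen, L. Kamma, K. G. Larsen. Fully understanding the hashing trick. NeurIPS, 2018.
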